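# Disturbance feedback-based MPC in uncertain dynamic environments: convergence whenever a robustly feasible trajectory converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear systems whose polytopic state constraints depend on an uncertain environment. For MPC with environment feedback, convergence to the origin is known for a min-max cost, provided that a neighborhood of the origin is safe at the end of every horizon. We show that, in general, no causal choice of a nominal prediction can replace the min-max cost in that scheme. We then remove both requirements by contracting the feasible set. Given nested predictions and terminal sets that are invariant with a margin $\delta>0$, the closed loop converges on every realization on which some trajectory satisfying the MPC constraints, margin included, converges. Its $\ell_p$ norm is at most $O(\delta^{-1-1/p})$ times that of the best such trajectory in hindsight, plus a constant. This order is optimal in the worst case. For convex quadratic costs, each step requires one linear and one quadratic program.

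**Keywords:** Model Predictive Control, Time-Varying Constraints, Disturbance Feedback, Competitive Analysis

## 1. Introduction

A vehicle in mixed traffic or a robot next to a person has to respect constraints that are moved by others. Such a system may be pushed away from its setpoint repeatedly, and it is rarely told when this will stop. Its controller should keep it safe throughout and return it to the setpoint if the environment leaves room to do so.

Several model predictive control (MPC) schemes address the safety part of this task. Liu and Stursberg (2019), Soloperto et al. (2019) and Batkovic et al. (2023) plan against all predicted constraints at once, which requires the possible constraint sets to intersect. Batkovic et al. also obtain asymptotic stability when the unknown constraints are inactive. Nair et al. (2022) let the predicted inputs react to the environment, in the manner of disturbance feedback MPC (Goulart et al., 2006).

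The closest work is that of Buschermöhle et al. (2024), who prove recursive feasibility and convergence for such policies. Their convergence result has two restrictions. First, a cost evaluated along a nominal environment prediction gives convergence only to a region, and convergence to the origin needs a min-max problem. They raise the question of whether a better nominal prediction or another cost can close this gap. Second, a neighborhood of the origin must be safe at the end of every horizon. With horizon $N$, disjoint constraint sets can therefore occur only during the first $N$ steps.

For fixed constraints, convergence can be enforced by redesigning the cost (Wang et al., 2008) or by adding a Lyapunov decrease constraint (Didier et al., 2024). Both rely on a target that stays safe. Comparisons with hindsight are studied in online control, through regret bounds under constraints (Li et al., 2021; Martin et al., 2022; Zhou and Tzoumas, 2023; Nonhoff et al., 2026) and competitive ratios without constraints (Goel and Hassibi, 2023). To our knowledge, none of these results characterizes the realizations of moving constraints on which a safe controller converges.

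In this paper, we assume nested predictions and terminal sets that may move with the environment and are invariant with a margin $\delta>0$. Our main result, Theorem 3, bounds the closed loop by the distances between the origin and the MPC feasible sets that actually occur. It holds for any continuous cost and any nominal prediction. It yields a necessary and sufficient condition for convergence, and a competitive ratio against all trajectories in these sets. Three further results complement it.

- Under the assumptions of Buschermöhle et al. (2024), we obtain exponential convergence from all of their feasible initial states, without a min-max problem (Corollary 4). Their nominal scheme can fail to converge for every causal choice of the prediction (Proposition 5).
- If tractability is not required, the comparison extends to all causal controllers that are safe with margin $\delta$ (Corollary 6).
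- The order of the ratio is optimal. In the comparison with all causal controllers, exact convergence cannot be guaranteed against controllers without a margin (Proposition 7).

The scheme scales the feasible set about its point of least norm. Scaling controlled invariant sets is classical (Gutman and Cwikel, 1986; Nguyen et al., 2013), and Blanchini and Miani (2000) scale such a set about a setpoint. Following the instantaneous minimizer is also known to be competitive in smoothed online optimization (Zhang et al., 2021). The additional step here is Lemma 2, which allows sets that are revealed online and centers that do not form a trajectory.

### 1.1 Notation

We write $x(k)$ for actual values and $x_i$ for $i$-step predictions made at the current time. The symbol $\|\cdot\|$ stands for the $\infty$-norm and its induced matrix norm, $\mathbb B$ for its closed unit ball, and $|\cdot|_2$ for the Euclidean norm. Sums of sets are Minkowski sums, and a polytope is a bounded polyhedron. State-input pairs are written $z=(x,u)$. For a sequence $z$ and $1\le p<\infty$, let $\|z\|_{p,[a,b]}:=(\sum_{k=a}^b\|z(k)\|^p)^{1/p}$.

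## 2. Preliminaries and setup

### 2.1 Problem formulation

We use the model of Buschermöhle et al. (2024). The system and the environment evolve as
$$x^+=Ax+Bu,\qquad o^+=To+Sv, \tag{1}$$
with $x\in\mathbb R^{n_x}$ and $o\in\mathbb R^{n_o}$. Both $x(k)$ and $o(k)$ are measured at time $k$. The constraints are
$$x(k)\in\mathcal X(k):=\{x\mid Fx+Go(k)\le g\},\qquad u(k)\in\mathcal U, \tag{2}$$
where $\mathcal U$ is a polytope and all $\mathcal X(k)$ lie in a compact set $\mathcal X$. Fix $R$ with $\|z\|\le R$ on $\mathcal X\times\mathcal U$, and let $L:=\|[A\;\;B]\|$.

At time $k$, the controller receives polytopes $\mathcal V_{i|k}\ni v(k+i)$ for $0\le i<N$ and $\mathcal O_{i|k}\ni o(k+i)$ for $0\le i\le N$. The predicted environment sequences form the nonempty polytope
$$\boldsymbol{\mathcal O}_k:=\{(o_0,\dots,o_N)\mid o_0=o(k),\ o_i\in\mathcal O_{i|k},\ o_i-To_{i-1}\in S\mathcal V_{i-1|k},\ 1\le i\le N\}. \tag{3}$$

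### 2.2 Optimal control problem

We choose a margin $\delta\in(0,R]$ and a time $k_0\ge0$ from which it is enforced, and set
$$\mathcal W_j:=\begin{cases}\{0\},&j<k_0,\\ \delta\mathbb B,&j\ge k_0,\end{cases}\qquad \Gamma:=\frac R\delta,\qquad \mu:=\frac{4\Gamma}{4\Gamma+1}. \tag{4}$$
The margin is created by a virtual disturbance $w$, which acts in the prediction only. A policy $\pi=(c,K,M)$ generates
$$u_i=c_i+\sum_{l\le i}K_{i,l}o_l+\sum_{l<i}M_{i,l}w_l,\qquad x_{i+1}=Ax_i+Bu_i+w_i. \tag{5}$$
Let $\mathcal Z_j\subseteq\mathbb R^{n_x+n_o}$, $j\ge N$, be polyhedral terminal sets. We denote by $\Pi_k(x)$ the set of policies for which $x_0=x$ gives
$$Fx_i+Go_i\le g,\quad u_i\in\mathcal U\quad(0\le i<N),\qquad (x_N,o_N)\in\mathcal Z_{k+N} \tag{6}$$
for all sequences in $\boldsymbol{\mathcal O}_k$ and all $w_i\in\mathcal W_{k+i}$. With $u_0(\pi)=c_0+K_{0,0}o(k)$, the feasible pairs and states are
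$$\mathcal C_k:=\{(x,u_0(\pi))\mid\pi\in\Pi_k(x)\},\qquad \mathcal F_k:=\{x\mid \exists u:(x,u)\in\mathcal C_k\}. \tag{7}$$
It suffices to impose (6) at the vertices of the uncertainty set, and for each vertex it is linear in $(x,\pi)$. Hence $\mathcal C_k$ is a polytope in $\mathcal X(k)\times\mathcal U$.

At each time, the controller first computes an *anchor*
$$\bar z_k=(\bar x_k,\bar u_k)\in\arg\min_{z\in\mathcal C_k}\|z\|,\qquad d_k:=\|\bar z_k\|. \tag{8}$$
The anchors need not obey the dynamics. Their defect $\varepsilon_k:=\|A\bar x_{k-1}+B\bar u_{k-1}-\bar x_k\|$ determines a scaling factor and a contracted set:
$$\theta_k:=\begin{cases}1,&k\le k_0,\\ \min\{1,\max\{\mu\theta_{k-1},\,2\varepsilon_k/\delta\}\},&k>k_0,\end{cases}\qquad \mathcal D_k:=(1-\theta_k)\bar z_k+\theta_k\mathcal C_k. \tag{9}$$
Since $\theta_k\in(0,1]$, convexity gives $\mathcal D_k\subseteq\mathcal C_k$.

Now pick any nominal prediction $\hat{\boldsymbol o}_k\in\boldsymbol{\mathcal O}_k$. Let $\hat x_i,\hat u_i$ result from (5) with $x_0=x(k)$, this prediction and $w=0$. For continuous costs $\ell$ and $V_f$, the optimal control problem is
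$$\min_\pi\ V_f(\hat x_N)+\sum_{i=0}^{N-1}\ell(\hat x_i,\hat u_i)\quad\text{s.t.}\quad \pi\in\Pi_k(x(k)),\quad (x(k),u_0(\pi))\in\mathcal D_k. \tag{10}$$
The applied input is $u(k)=u_0(\pi^*)$ for any minimizer $\pi^*$.

Setting $\mathcal W_j=\{0\}$, $\mathcal Z_j=\mathcal X_f\times\mathbb R^{n_o}$ and $\mathcal D_k=\mathcal C_k$ for all $j,k$ gives the nominal scheme of Buschermöhle et al. (2024) with terminal region $\mathcal X_f$. We call it the *baseline scheme*.

**Remark 1.** *(Implementation)* The set $\mathcal C_k$ is never computed explicitly. As in Goulart et al. (2006), linear programming duality turns (6) into polynomially many linear constraints, if the environment inputs are kept as variables in (3). Thus (8) is a linear program. Membership in $\mathcal D_k$ is expressed through a second policy, so (10) is a convex quadratic program for convex quadratic costs.

## 3. Main Results

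We first show that the feasible sets are invariant with a margin, and then that the contracted sets are invariant. We use two assumptions.

**Assumption 1.** For all $k$, $\mathcal V_{i-1|k+1}\subseteq\mathcal V_{i|k}$ for $1\le i<N$, and $\mathcal O_{i-1|k+1}\subseteq\mathcal O_{i|k}$ for $1\le i\le N$.

**Assumption 2.** There are affine maps $\kappa_j$, $j\ge N$, with the following property. If $k\ge0$, $j=k+N$, $(o_0,\dots,o_N)\in\boldsymbol{\mathcal O}_{k+1}$ and $(x,o_{N-1})\in\mathcal Z_j$, then $u=\kappa_j(x,o_{N-1})$ satisfies
$$Fx+Go_{N-1}\le g,\qquad u\in\mathcal U,\qquad (Ax+Bu+w,\,o_N)\in\mathcal Z_{j+1}\quad\forall w\in\mathcal W_j.$$

Assumption 1 is taken from Buschermöhle et al. (2024). Assumption 2 is robust invariance in the joint space of system and environment. The terminal law may follow the environment, and the origin need never be safe.

**Proposition 1.** *(Invariance with a margin)* Under Assumptions 1 and 2, for all $k\ge0$,
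$$(x,u)\in\mathcal C_k,\ w\in\mathcal W_k\quad\Longrightarrow\quad Ax+Bu+w\in\mathcal F_{k+1}. \tag{11}$$

**Proof.** We use the usual shift argument. Let $\pi\in\Pi_k(x)$ with $u_0(\pi)=u$. Take any $(o'_0,\dots,o'_N)\in\boldsymbol{\mathcal O}_{k+1}$ and $w'_i\in\mathcal W_{k+1+i}$. We have $o'_0=o(k+1)\in\mathcal O_{1|k}$ and $o'_0-To(k)\in S\mathcal V_{0|k}$. Together with Assumption 1, this gives $(o(k),o'_0,\dots,o'_{N-1})\in\boldsymbol{\mathcal O}_k$.

Let $x_i,u_i$ be generated by $\pi$ for this sequence and the disturbances $(w,w'_0,\dots,w'_{N-2})$. Define
$$u'_i:=u_{i+1}\quad(0\le i\le N-2),\qquad u'_{N-1}:=\kappa_{k+N}(x_N,o'_{N-1}).$$
Each $u'_i$ is affine in $o'_0,\dots,o'_i,w'_0,\dots,w'_{i-1}$, so this is a policy of the form (5). From $x'_0=Ax+Bu+w$, it produces $x'_i=x_{i+1}$ for $i\le N-1$. The constraints for $i\le N-2$ are inherited from $\pi$. Since $(x'_{N-1},o'_{N-1})\in\mathcal Z_{k+N}$, Assumption 2 gives the remaining ones. $\square$

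The next lemma uses only convexity and (11). Half of the margin pays for the contraction, and the other half for the motion of the anchor.

**Lemma 2.** *(Contraction about a moving anchor)* Let $\mathcal C_k\subseteq\mathcal X(k)\times\mathcal U$ be any convex sets that, with their state projections $\mathcal F_k$, satisfy (11). Let $\bar z_k\in\mathcal C_k$ be arbitrary, and define $\theta_k$ and $\mathcal D_k$ by (9). Then, for each $(x,u)\in\mathcal D_k$, there is $u^+$ with $(Ax+Bu,u^+)\in\mathcal D_{k+1}$. Moreover, for $k\ge k_0$ and $z\in\mathcal D_k$,
$$\|z\|\le\|\bar z_k\|+R\mu^{k-k_0}+2\Gamma\max_{k_0<j\le k}\mu^{k-j}\varepsilon_j, \tag{12}$$
where an empty maximum is zero.

**Proof.** Write $\theta=\theta_k$, $\theta'=\theta_{k+1}$ and $x^+=Ax+Bu$. If $\theta'=1$, the first claim follows from $\mathcal D_k\subseteq\mathcal C_k$ and (11). Otherwise, $k\ge k_0$, $\theta'\ge\mu\theta$ and $\varepsilon_{k+1}\le\theta'\delta/2$.

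Let $(x,u)=(1-\theta)\bar z_k+\theta\zeta$ with $\zeta\in\mathcal C_k$, and put $y=[A\;\;B]\bar z_k$ and $\xi=[A\;\;B]\zeta$. By (11), both $y$ and $\xi$ lie in the convex set
$$\mathcal F^\circ:=\{q\mid q+\delta\mathbb B\subseteq\mathcal F_{k+1}\}.$$
We have to show that $\xi':=(x^+-(1-\theta')\bar x_{k+1})/\theta'$ lies in $\mathcal F_{k+1}$. From $x^+=(1-\theta)y+\theta\xi$, we get
$$\xi'=\frac{\theta}{\theta'}\xi+\Big(1-\frac\theta{\theta'}\Big)y+\frac{1-\theta'}{\theta'}(y-\bar x_{k+1}).$$
The last term has norm at most $\varepsilon_{k+1}/\theta'\le\delta/2$. If $\theta'\ge\theta$, the first two terms add up to a point of $\mathcal F^\circ$, so $\xi'\in\mathcal F_{k+1}$. If $\theta'<\theta$, then
$$\|\xi'-\xi\|\le\Big(\frac1\mu-1\Big)\|\xi-y\|+\frac\delta2\le\frac{2R}{4\Gamma}+\frac\delta2=\delta,$$
and again $\xi'\in\mathcal F_{k+1}$.

Finally, $\|z\|\le\|\bar z_k\|+R\theta_k$ on $\mathcal D_k$. Induction in (9) gives
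$$\theta_k\le\max\Big\{\mu^{k-k_0},\ \frac2\delta\max_{k_0<j\le k}\mu^{k-j}\varepsilon_j\Big\},$$
which proves (12). $\square$

For a given realization of the environment and its predictions, we call a sequence $z'$ *admissible* if $z'(k)\in\mathcal C_k$ for all $k\ge k_0$. This includes the closed loop of every MPC that optimizes over $\Pi_k$. Its cost may be nominal, min-max, or chosen with full knowledge of the future.

**Theorem 3.** *(Convergence and performance of the closed loop)* Let Assumptions 1 and 2 hold and let $x(0)\in\mathcal F_0$. For every realization and every choice of $\hat{\boldsymbol o}_k\in\boldsymbol{\mathcal O}_k$, the closed loop $z(k)=(x(k),u(k))$ has the following properties.

(i) Problem (10) has a solution at all times, and (2) holds.

(ii) For all $k\ge k_0$,
$$d_k\le\|z(k)\|\le R\mu^{k-k_0}+3(1+L)\Gamma\max_{k_0\le j\le k}\mu^{k-j}d_j. \tag{13}$$

(iii) For every admissible $z'$, every $k_1\ge k_0$ and every $p\in[1,\infty)$,
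$$\|z\|_{p,[k_0,k_1]}\le(5\Gamma)^{1/p}\big(R+3(1+L)\Gamma\,\|z'\|_{p,[k_0,k_1]}\big), \tag{14}$$
$$\limsup_{k\to\infty}\|z(k)\|\le3(1+L)\Gamma\,\limsup_{k\to\infty}\|z'(k)\|. \tag{15}$$

(iv) The following are equivalent: $z(k)\to0$; $d_k\to0$; some admissible sequence tends to zero.

**Proof.** *Part I (Feasibility).* By Proposition 1, all $\mathcal C_k$ are nonempty, so the anchors exist. Because $\mathcal D_k\subseteq\mathcal C_k$, problem (10) is feasible exactly when $(x(k),u)\in\mathcal D_k$ for some $u$. This holds at $k=0$, where $\mathcal D_0=\mathcal C_0$, and Lemma 2 propagates it. The nominal trajectories of the feasible policies form a polytope, so the continuous cost attains its minimum. Finally, $z(k)\in\mathcal C_k$ gives (2).

*Part II (Pointwise bound).* The lower bound in (13) follows from $z(k)\in\mathcal C_k$. Let $D_k:=\max_{k_0\le j\le k}\mu^{k-j}d_j$. Since $\varepsilon_j\le Ld_{j-1}+d_j$ and $1/\mu\le5/4$, we have $\mu^{k-j}\varepsilon_j\le(1+\frac54L)D_k$ for $k_0<j\le k$. Then (12) yields
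$$\|z(k)\|\le R\mu^{k-k_0}+\big(1+2\Gamma+\tfrac52L\Gamma\big)D_k,$$
and $\Gamma\ge1$ gives (13).

*Part III (Comparison).* An admissible sequence satisfies $\|z'(j)\|\ge d_j$ for $j\ge k_0$. We also have $\sum_{i\ge0}\mu^{pi}\le4\Gamma+1\le5\Gamma$. Therefore
$$\sum_{k=k_0}^{k_1}D_k^p\le\sum_{k=k_0}^{k_1}\sum_{j=k_0}^k\mu^{p(k-j)}d_j^p\le5\Gamma\sum_{j=k_0}^{k_1}\|z'(j)\|^p.$$
Minkowski's inequality applied to (13) gives (14).

For $k\ge j_1\ge k_0$, we have $D_k\le\max\{R\mu^{k-j_1},\sup_{j\ge j_1}d_j\}$. Hence $\limsup D_k\le\limsup d_k$, which gives (15). It also shows that $d_k\to0$ implies $z(k)\to0$. Since $z$ is itself admissible and $d_k\le\|z'(k)\|$, claim (iv) follows. $\square$

Estimate (13) has the form of an input-to-state stability bound. Its input $d_k$ is the deviation that the realized environment forces on every admissible trajectory. In particular, $z(k)$ can tend to zero while the environment keeps moving and its predictions stay uncertain.

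We now specialize to the setting of Buschermöhle et al. (2024).

**Assumption 3.** There are a compact set $\mathcal X_f$ with the origin in its interior, a gain $\kappa$ and a set $\mathbb O_f$ such that, with $A_\kappa:=A+B\kappa$:

(a) $\kappa\mathcal X_f\subseteq\mathcal U$ and $A_\kappa\mathcal X_f\subseteq\mathcal X_f$;

(b) $\mathcal O_{N|k}\subseteq\mathbb O_f$ for all $k$, and $Fx+Go\le g$ on $\mathcal X_f\times\mathbb O_f$;

(c) $\ell(x,u)\ge\alpha_\ell(\|x\|)$ for some $\alpha_\ell\in\mathcal K_\infty$, $V_f$ is positive definite, and $V_f(A_\kappa x)-V_f(x)\le-\ell(x,\kappa x)$ on $\mathcal X_f$.

Their convergence result uses Assumptions 1 and 3, and additionally requires each $\boldsymbol{\mathcal O}_k$ to contain a ball of fixed radius. We do not need that condition.

**Corollary 4.** *(Exponential convergence with any nominal prediction)* Let Assumptions 1 and 3 hold. Then $\delta$, $k_0$ and the sets $\mathcal Z_j$ can be chosen offline such that Assumption 2 holds and (10) is initially feasible whenever the baseline scheme is. For these initial states and every choice of $\hat{\boldsymbol o}_k$,
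$$\|z(k)\|\le R\mu^{k-k_0}\qquad\text{for all }k\ge k_0.$$

**Proof.** (I) Summing the inequality in (c) along $A_\kappa^ix$ shows that $A_\kappa^ix\to0$ on $\mathcal X_f$. Hence $A_\kappa$ is Schur.

Fix a box containing $\mathcal X_f$. Let $\mathcal P$ be the polytope of all $x$ in this box with $\kappa x\in\mathcal U$ and $Fx+Go\le g$ for all $o\in\mathbb O_f$. Since $A_\kappa^i\mathcal P\subseteq\mathcal P$ for all large $i$, the set
$$\mathcal Q:=\{x\mid A_\kappa^ix\in\mathcal P\ \ \forall i\ge0\}$$
is a polytope. It is invariant under $A_\kappa$, and $\mathcal X_f\subseteq\mathcal Q\subseteq\mathcal P$.

Choose $\rho\in(0,1)$ and $m\ge1$ with $\|A_\kappa^m\|\le\rho^m$, and $\sigma>0$ with $\sigma\mathbb B\subseteq\mathcal X_f$. The polytope
$$\mathcal E:=\{x\mid\|A_\kappa^ix\|\le\sigma\rho^i,\ 0\le i<m\}\subseteq\mathcal X_f$$
is a neighborhood of the origin with $A_\kappa\mathcal E\subseteq\rho\mathcal E$. Choose $\delta\in(0,R]$ with $\delta\mathbb B\subseteq(1-\rho)\mathcal E$, so that $A_\kappa\mathcal E+\delta\mathbb B\subseteq\mathcal E$. Choose $i_0\ge1$ with $A_\kappa^{i_0}\mathcal Q\subseteq\mathcal E$.

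(II) Set $k_0=N+i_0$, $\kappa_j(x,o)=\kappa x$ and
$$\mathcal Z_{N+i}=A_\kappa^i\mathcal Q\times\mathbb R^{n_o}\quad(0\le i<i_0),\qquad \mathcal Z_j=\mathcal E\times\mathbb R^{n_o}\quad(j\ge k_0).$$
The invariance in Assumption 2 holds by construction. The constraints there hold because all state sets lie in $\mathcal P$ and $o_{N-1}\in\mathcal O_{N-1|k+1}\subseteq\mathcal O_{N|k}\subseteq\mathbb O_f$. At $k=0$, no virtual disturbance acts, $\theta_0=1$ and $\mathcal Q\supseteq\mathcal X_f$. Thus every baseline policy is feasible for (10).

(III) For $k\ge k_0$, Assumption 1 gives $\mathcal O_{i|k}\subseteq\mathcal O_{N|k+i-N}\subseteq\mathbb O_f$ for $0\le i\le N$. From $x_0=0$, the policy $u_i=\kappa x_i$ has the form (5) and keeps $x_i\in\mathcal E$. It is therefore feasible, so $d_k=0$. The claim follows from (13). $\square$

In this setting, $\mathcal D_k=\mu^{k-k_0}\mathcal C_k$ for $k\ge k_0$, and the linear program (8) is no longer needed.

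The next result shows that the baseline scheme cannot be repaired through the nominal prediction alone. Here and in the appendix, we use the environment
$$o=(r,s),\qquad r^+=v,\qquad s^+=r, \tag{16}$$
with constraints that depend on $s$ only. The controller thus sees each constraint one step ahead.

**Proposition 5.** *(No nominal prediction suffices)* For every $N\ge4$, there is an initially feasible instance with positive definite quadratic costs that satisfies Assumptions 1 and 3 and has the following property. For every rule that selects $\hat{\boldsymbol o}_k\in\boldsymbol{\mathcal O}_k$ from the information available at time $k$, there is a realization on which the baseline scheme has $\|x(k)\|\ge3/4$ for all $k$.

**Proof.** Use (16) with $\mathcal V_{i|k}=[-1,1]$ and $\mathcal O_{i|k}=\mathbb O_f=[-1,1]^2$. Let $x=(a,b,e,f)$, $u=(\alpha,\beta,\gamma)$ and
$$a^+=\alpha,\qquad b^+=\beta,\qquad e^+=b+\gamma,\qquad f^+=2a-\alpha.$$
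The constraints are $\|u\|\le2$, $|a|\le1$, $|b|\le1$, $f\ge-3$ and $f+|e-s|\le3/2$. Take
$$\ell=|x|_2^2+\alpha^2+\beta^2+256\gamma^2,\qquad V_f=|x|_2^2+|Ax|_2^2.$$
Since $A^2=0$, Assumption 3 holds with $\kappa=0$ and $\mathcal X_f=\{|a|,|b|,|e|\le\frac18,\ |f|\le\frac14\}$.

Suppose that $x(k)=(a,b,e,f)\in\mathcal X(k)$ and $a\in[\frac34,1]$. The state $x(k)$ is fixed before $r(k)$ is revealed. The environment can therefore choose $r(k)\in[-1,1]$ with
$$|b-r(k)|=\tfrac52-2a\in[\tfrac12,1].$$
At $k=0$, these conditions hold for $x(0)=(1,0,0,0)$ and $o(0)=(\frac12,0)$.

Given any nominal values $\hat r_1,\hat r_2$, consider the policy
$$u_0=(1,\hat r_1,0),\quad u_1=(\tfrac12,\hat r_2,r_1-\hat r_1),\quad u_2=(0,0,r_2-\hat r_2),\quad u_i=0\ \ (i\ge3).$$
It produces
$$x_1=(1,\hat r_1,b,2a-1),\quad x_2=(\tfrac12,\hat r_2,r_1,\tfrac32),\quad x_3=(0,0,r_2,1),\quad x_i=0\ \ (i\ge4),$$
and is feasible because $s_{i+1}=r_i$. Along the nominal prediction, it has $\gamma=0$ throughout. Its cost is therefore at most
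$$|x(k)|_2^2+2+4+\tfrac54+\tfrac92+2<|x(k)|_2^2+16.$$
Hence the first input of every minimizer has $|\gamma|\le\frac14$. The constraint $2a-\alpha+|b+\gamma-r(k)|\le\frac32$ then forces $\alpha\ge1-|\gamma|\ge\frac34$. Thus $x(k+1)\in\mathcal X(k+1)$ and $a(k+1)\in[\frac34,1]$, and induction completes the proof. $\square$

So far, the comparison is restricted by the horizon and by the affine policy class. Lemma 2 depends on neither. Let $\mathcal H$ be any set of infinite environment histories, with $\mathcal X(k)\subseteq\mathcal X$ on all of them. We call a causal controller *$\delta$-safe* if, starting from $x(0)$, it satisfies (2) for all histories in $\mathcal H$ and all additive disturbances $\|w(k)\|\le\delta$. *Safe* means $0$-safe. All comparisons below concern undisturbed trajectories.

**Corollary 6.** *(Comparison with all safe controllers)* Suppose that a $\delta$-safe controller exists for some $\delta\in(0,R]$, and let $k_0=0$.

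(i) There is a $\delta$-safe controller that satisfies (14) and (15), on every history, against the trajectory $z'$ of every $\delta$-safe controller. In particular, it converges to the origin whenever one of them does.

(ii) For each $\eta\in(0,1)$, there is a safe controller that satisfies
$$\limsup_{k\to\infty}\|z(k)\|\le\eta R+3(1+L)\frac\Gamma\eta\limsup_{k\to\infty}\|z'(k)\|,$$
on every history, against the trajectory $z'$ of every safe controller.

**Proof.** Given the history up to time $k$, let $\mathcal C_k^\delta$ consist of all pairs $(x,u)$ from which (2) can be met causally at all times $j\ge k$, for all continuations of the history and all $\|w(j)\|\le\delta$.

Write a strategy as a map from histories and past disturbances to $\mathcal U$. Each constraint is then affine in $x$ and finitely many values of this map. The feasible pairs of initial state and strategy form a closed convex subset of a product of compact sets, which is compact by Tychonoff's theorem. Hence $\mathcal C_k^\delta$ is compact and convex.

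Restricting a strategy to the next history and disturbance proves (11). Moreover, every $\delta$-safe controller has $z'(k)\in\mathcal C_k^\delta$. The same statements hold for $\mathcal C_k^0$ with margin zero.

(i) Apply (8) and (9) to $\mathcal C_k^\delta$, and choose any input with $z(k)\in\mathcal D_k$. Lemma 2 and Parts II and III of the proof of Theorem 3 apply unchanged. If a nonzero disturbance is ever observed, use $\theta_k=1$ from then on. By (11), the resulting controller is $\delta$-safe.

(ii) The sets $(1-\eta)\mathcal C_k^0+\eta\,\mathcal C_k^\delta$ satisfy (11) with margin $\eta\delta$, and $x(0)$ is feasible for them. Let $\bar z_k^0$ be a point of least norm $d_k^0$ in $\mathcal C_k^0$, and let $z^\delta$ be the trajectory of a fixed $\delta$-safe controller. Apply Lemma 2 with the anchors
$$\bar z_k=(1-\eta)\bar z_k^0+\eta z^\delta(k).$$
Because $z^\delta$ obeys the dynamics, $\varepsilon_k\le Ld_{k-1}^0+d_k^0$. Also, $\|\bar z_k\|\le d_k^0+\eta R$ and $d_k^0\le\|z'(k)\|$. The claim follows from (12) as before, with $\Gamma/\eta$ in place of $\Gamma$. $\square$

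Corollary 6 is an existence result, and we make no claim about the cost of computing $\mathcal C_k^\delta$. The following proposition, proved in Appendix A, shows what cannot be improved.

**Proposition 7.** *(Sharpness)*

(i) For every $\delta\in(0,1/100]$ and $N\ge2$, there is an instance satisfying the hypotheses of Theorem 3, with $R=3$, $L=2$ and $k_0=0$, that has the following property. For every deterministic causal controller that satisfies (2), there are a realization and an admissible trajectory $z'$ from the same initial state with $\limsup\|z'(k)\|=3\delta$ and
$$\liminf_{k_1\to\infty}\frac{\|z\|_{p,[0,k_1]}}{\|z'\|_{p,[0,k_1]}}\ge\Big(\frac\Gamma{864}\Big)^{1+1/p}\quad(1\le p<\infty),\qquad \frac{\limsup\|z(k)\|}{\limsup\|z'(k)\|}\ge\frac\Gamma{288}.$$

(ii) There is an instance of Corollary 6 in which no safe controller converges to the origin on all histories on which some safe controller does.

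The worst-case orders $\Gamma^{1+1/p}$ in (14) and $\Gamma$ in (15) are thus optimal, and one controller attains all of them. For the sum of squares, the optimal order is $\Gamma^3$. By (ii), the tolerance $\eta R$ in Corollary 6(ii) cannot be removed.

## 4. Example

We consider a vehicle that has to stay in a moving gap. The example can be solved in closed form. Let
$$x^+=x+u,\qquad o^+=o+v,\qquad |x-o|\le2,\qquad |u|\le2,$$
with $\mathcal V_{i|k}=[-1,1]$ and $\mathcal O_{i|k}=[-10,10]$. The gap can move away from the origin at arbitrarily late times, so Assumption 3 fails for every $N$. Assumption 2 holds for $k_0=0$ and any $\delta\in(0,\frac12]$, with $\mathcal Z_j=\{|x-o|\le2\}$ and $\kappa_j=o-x$.

For $|o(k)|\le9$, the feasible set is
$$\mathcal C_k=\{(x,u)\mid|x-o(k)|\le2,\ |u|\le2,\ |x+u-o(k)|\le1-\delta\}.$$
By Theorem 3, the closed loop converges to the origin if and only if $\limsup|o(k)|\le1-\delta$. The controller does not need to know beforehand whether this will be the case.

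A min-max cost does not have this property. Let $N=2$, $\ell=x^2+u^2$, $V_f=2x^2$, $x(0)=0$ and $o(k)\equiv\frac12$. Minimize over $\Pi_k$ the worst-case cost over $\boldsymbol{\mathcal O}_k$, evaluated at $w=0$. The scenario $o_1=\frac32$ forces $x_2\ge m:=\frac12+\delta$ and has the cost
$$x^2+(x_1-x)^2+x_1^2+(x_2-x_1)^2+2x_2^2.$$
For $x\in[0,m]$, its unique minimizer is $x_1=(x+m)/3$, $x_2=m$. The policy with this first step and $u_1=m(2o_1+1)/4-x_1$ is feasible. Its cost is convex in $o_1$ and smaller at $o_1=-\frac12$ than at $o_1=\frac32$, so it is min-max optimal. Hence
$$x(k+1)=\frac{x(k)+m}{3},\qquad x(k)\to\frac m2\ge\frac14.$$
The same calculation holds for $\delta=0$. The min-max controller keeps preparing for a motion that never occurs. Scheme (10) has $d_k=0$ on this realization and converges exponentially.

## 5. Conclusion

Contracting the feasible set about its point of least norm gives MPC with environment feedback a convergence guarantee that depends on neither the cost nor the nominal prediction. With nested predictions and terminal sets that have a margin, the closed loop converges whenever an admissible trajectory does, and its competitive ratio has the optimal worst-case order. The price is the constraint tightening caused by the margin and a larger, still convex, problem for convex costs. The argument relies on convex constraints and does not cover nonconvex obstacle avoidance.

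## Appendix A. Proof of Proposition 7

**Proof of (i).** *(I) The instance.* Let $x=(a,b,e)$, $u=(\alpha,\beta,\gamma)$, $x(0)=0$ and
$$a^+=\alpha,\qquad b^+=a+\beta,\qquad e^+=e+\gamma.$$
Use the environment (16) with $o(0)=0$, and the constraints
$$|a|,|e|\le3,\qquad |b-s|\le2\delta,\qquad |\alpha|\le1,\qquad \frac{|\beta|}{6\delta}-3\delta\le\gamma\le1.$$
Put $P=\lceil1/\delta\rceil+1$ and call $P,2P,\dots$ the *test times*. Let $r(k)\in[-3\delta,3\delta]$ at test times and $r(k)=0$ otherwise. The prediction sets are the corresponding boxes. They depend only on $k+i$, so Assumption 1 holds.

For $j\ge1$, define
$$h_j=1+2(1-\delta)^{(j-1)\bmod P},\qquad \mathcal Z_j=\{|a|\le\delta,\ |b-s|\le2\delta,\ |e|\le h_j\}.$$
Let $\kappa_j=(0,r,1)$ at test times and $\kappa_j=(0,0,-\delta e)$ otherwise. On $\mathcal Z_j$, for the permitted values of $r$, these inputs lie in $\mathcal U$. For $\|w\|\le\delta$, they give $|a^+|\le\delta$ and $|b^+-s^+|\le|a|+\delta\le2\delta$.

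Away from test times, $|e^+|\le(1-\delta)h_j+\delta=h_{j+1}$. At test times, $h_j\le1.8$, so $|e^+|\le2.8+\delta\le3=h_{j+1}$. Thus Assumption 2 holds, and its invariance property is valid for all $j\ge1$.

*(II) An admissible trajectory.* For a test time $k$ with $r(k)=\varrho$, set
$$z'(k-1)=\big(0,(\varrho,0,0)\big),\qquad z'(k)=\big((\varrho,0,0),0\big),\qquad z'(k+1)=\big((0,\varrho,0),0\big).$$
Let $z'=0$ at all other times. This is a trajectory that satisfies (2).

At every time $j$ that does not immediately precede a test, the disturbed successor of $z'(j)$, together with any permitted next environment state, lies in $\mathcal Z_{j+1}$. The terminal laws then complete a policy in $\Pi_j$.

At time $k-1$, use the second input $u_1=(0,r_1-\varrho,1)$, which lies in $\mathcal U$ because $|r_1-\varrho|\le6\delta$. The first predicted state satisfies the constraints. The second has $|a|\le\delta$, $|b-s|\le2\delta$ and $|e|\le1+2\delta$, so it lies in $\mathcal Z_{k+1}$, and the terminal laws again complete the policy. Hence $z'$ is admissible and $x(0)\in\mathcal F_0$.

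*(III) The lower bound.* Fix a controller. At each test time $k$, choose $r(k)=\pm3\delta$ such that $|a(k)-r(k)|\ge3\delta$. The constraint at time $k+1$ forces $|\beta(k)|\ge\delta$, and hence $\gamma(k)\ge\frac16-3\delta\ge\frac18$. Consequently, $e(k+1)\ge\frac1{16}$ or $e(k)\le-\frac1{16}$.

The state $e$ decreases by at most $3\delta$ per step. For all integers $0\le i\le1/(96\delta)$, we therefore have $e(k+1+i)\ge\frac1{32}$ in the first case and $e(k-i)\le-\frac1{32}$ in the second. These time windows are disjoint for different tests.

Each test thus contributes at least $32^{-p}/(96\delta)$ to $\sum\|z(k)\|^p$, and exactly $3(3\delta)^p$ to $\sum\|z'(k)\|^p$. The lower limit of the ratio is at least
$$\frac1{96\delta}\Big(\frac1{288\delta}\Big)^{1/p}=\frac\Gamma{288}\Big(\frac\Gamma{864}\Big)^{1/p}.$$
Finally, $\limsup\|z(k)\|\ge\frac1{32}$ and $\limsup\|z'(k)\|=3\delta$, which gives the second bound. $\square$

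**Proof of (ii).** Let $x=(a,b)$, $a^+=2a+u$, $b^+=u$ and $x(0)=0$. Use (16) with $o(0)=(-10,-10)$, and the constraints $|a|\le3$, $s\le b\le10$ and $|u|\le10$. These impose $u(k)\ge r(k)$.

The histories in $\mathcal H$ consist of idle steps, where $r=-10$, and tests. A test of length $m\ge2$ has $r=2^{-m}$ for $m$ steps, and each test is preceded by an idle step. The law $u=-1-2a$ is $\frac14$-safe, since it gives $|a+1|\le\frac14$ and $\frac12\le u\le\frac32$ from time $1$ on.

Consider the controllers that, at idle steps, steer $a$ to a target in $[-\frac14,0]$ and, during tests, apply $u=\max\{r,-a\}$. During a test, either $a$ stays constant or $a+r\in(0,2^{-m}]$ is doubled $m$ times. Hence $-\frac14\le a\le1$, and these controllers are safe. The one with target $0$ converges on every history with finitely many tests.

Suppose that a safe controller converges whenever some safe controller does. For $m=2,3,\dots$ in turn, let the environment idle, for at least one step, until $|a|\le2^{-m-1}$, and then run a test of length $m$. Each waiting time is finite, because the controller must converge if the environment idles forever.

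The test starts with $a+r\ge2^{-m-1}$, and $u\ge r$ gives $a^++r\ge2(a+r)$. It therefore ends with $a\ge\frac12-2^{-m}\ge\frac14$, so the controller does not converge on the resulting history. On the same history, the safe controller that uses the target $-2^{-(n+2)}$ after $n$ completed tests does converge. This is a contradiction. $\square$
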